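# How Many Dots Must Move Together? A Threshold Law for the Motion Coherence Theory

Claude

*Autonomous unpublished manuscript*

**Abstract**

The motion coherence theory of Yuille and Grzywacz matches the features of two frames by asking for the smoothest velocity field. We determine when this finds the right matches. In our display, $k$ signal dots follow an unknown field, drawn from the Gaussian prior defined by the smoothness operator, and are hidden among Poisson noise dots of density $n\ge k$. For every periodic operator of order at least three, one explicit function of its eigenvalues separates two phases. In one, the minimizer of the motion coherence energy matches almost all the signal dots. In the other, no observer matches a positive fraction of them. When positions are sufficiently precise, the threshold is of order $n^{2/m}$ for an operator of order $m$, and is asymptotic to $2\log n/(\pi\sigma^2)$ for the Gaussian operator of range $\sigma$. Below the latter value the display cannot even be told from pure noise. Without periodic boundary conditions the Gaussian threshold becomes $\frac92(\log n/\log\log n)^2$. For finite order, the threshold is attained in polynomial time. For the periodic Gaussian operator, all polynomial motion detectors of bounded degree fail whenever $k=n^{o(1)}$.

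## 1 Introduction

A small number of dots that move together can be seen among a much larger number that appear and disappear at random. The least number that suffices, the coherence threshold, is a standard measure of motion sensitivity [1]. The difficulty is one of correspondence, since almost every pairing of a dot in one frame with a dot in the next is false.

Yuille and Grzywacz [2] proposed that the visual system picks the pairing that admits the smoothest velocity field. Their energy later became a basis for nonrigid point-set registration [3] and for the removal of false matches [4]. They derived the conditions under which the smoothing is well posed and local, and they favored an operator of infinite order whose Green function is a Gaussian. Two questions remained. When is the smoothest pairing the true one? And how does the answer depend on the operator?

Existing theories answer these questions only in part. The classical ideal observer for random dots assumes a rigid translation [5], although human performance is more consistent with a generic slow-and-smooth model [6]. Results on smooth surfaces hidden in clutter [7, 8] concern independent points and a fixed, finite degree of smoothness.

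In this paper we answer both questions for a two-frame display whose velocity field is drawn from the theory's own prior. Yuille and Grzywacz showed that the energy of a pairing is given by the *inverse* of a matrix $\lambda\delta_{ab}+G_{ab}$. We show that the threshold is given by its *determinant*. For periodic operators of order at least three, the transition is all-or-nothing and the motion coherence theory attains the threshold of an ideal observer. We locate this threshold up to constant factors for finite order, and with its exact constant for the Gaussian operator with precise positions.

Section 2 describes the display and states the threshold law. Section 3 evaluates the law for particular operators and relates it to earlier work. Section 4 considers the cost of computation, where finite and infinite order behave differently. Section 5 discusses the conclusions. The longer proofs are in the appendices.

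## 2 The Theory for Noisy Displays

Let $Q=[0,1)^2$. For a velocity field $v:Q\to\mathbb R^2$ with periodic boundary conditions, the smoothness cost is

$$\|v\|^2=\int_Q\sum_{l=0}^\infty c_l\,(D^lv)^2 \tag{1}$$

where $D^{2l}=\nabla^{2l}$ and $D^{2l+1}=\vec\nabla\nabla^{2l}$. We assume that $c_0>0$, that all $c_l\ge0$, and that $\psi(\omega)=\sum_lc_l|2\pi\omega|^{2l}$ is finite. The *order* $m$ is the largest $l$ with $c_l>0$. It may be infinite, and it is always at least two. The Green function is

$$G(x)=\sum_{i=1}^\infty\mu_i\,e^{2\pi\mathrm i\,\omega_i\cdot x},\qquad \mu_i=1/\psi(\omega_i) \tag{2}$$

where $\omega_1,\omega_2,\dots$ lists $\mathbb Z^2$ by increasing length. Thus $\mu_i\asymp i^{-m}$ for finite order. For infinite order, $\mu_i$ falls faster than any power.

A *matching* $M$ is a set of pairs $(x_a,y_a)$, with $x_a$ in the first frame and $y_a$ in the second, in which no dot is used twice. Put $d_a=y_a-x_a$ and $K_{ab}=\lambda\delta_{ab}+G(x_a-x_b)$. Eliminating the field as in [2] gives

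$$E(M)=\frac1\lambda\min_v\Big\{\sum_a|d_a-v(x_a)|^2+\lambda\|v\|^2\Big\}=\sum_{a,b}(K^{-1})_{ab}\,d_a\cdot d_b \tag{3}$$

We write $\Delta(M)=\det K$. This depends only on the first-frame dots.

The display is generated as follows. The two components of $v$ are independent centered Gaussian fields with covariance $G$. There are $k$ *true pairs* of signal dots,

$$y_i=x_i+v(x_i)+\xi_i,\qquad i=1,\dots,k \tag{4}$$

where the $x_i$ are uniform in $Q$ and the errors $\xi_i$ are $N(0,\lambda I)$, all independently. Independent Poisson noise dots of density $n$ are added, over $Q$ in the first frame and over the plane in the second. The dots carry no labels. A *pure noise* display has only the noise dots. Note that the true displacements are of order one, while the dots are about $n^{-1/2}$ apart, and that the map $x+v(x)$ may fold.

Throughout, the operator and a constant $B\ge1$ are fixed, and

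$$n\to\infty,\qquad k\to\infty,\qquad k\le n,\qquad n^{-B}\le\lambda\le1 \tag{5}$$

An *observer* is any rule, possibly randomized, that knows $n$, $k$, $\lambda$ and the operator and returns a matching of $k$ pairs. Its *score* is the fraction of these that are true. The motion coherence theory returns a matching $\hat M$ of $k$ pairs with least energy. (One exists, since only finitely many lie below any energy level.) We say that an observer *succeeds* if its score tends to one in probability, and *fails* if its score tends to zero in probability.

### 2.1 The Threshold Law

Define

$$\Theta=\frac{n^2}{k}\prod_{i=1}^k(\lambda+k\mu_i)^{1/k} \tag{6}$$

This number decreases with $k$ and increases with $\lambda$.

THEOREM 1. Assume (5).

(i) Suppose the order is finite and at least three. If $\Theta\to0$, the motion coherence theory succeeds. If $\Theta\to\infty$, every observer fails.

(ii) Suppose the order is infinite, and fix $\epsilon>0$. If $\Theta\le n^{-\epsilon}$, the motion coherence theory succeeds. If $\Theta\ge n^{\epsilon}$, every observer fails.

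Under either condition for success, the test $E(\hat M)\le3k$ also tells the display from pure noise with error probability tending to zero. The failure statement in (i) holds for order two as well.

*Proof.* The proof is given in appendices A, B and C.

The origin of (6) is as follows. For given first-frame dots, the displacements with energy of order $k$ fill an ellipsoid of volume about $\Delta$. Hence noise alone offers about $n^{2k}\Delta/k!\approx\Theta^k$ matchings that are as smooth as the true one. The main difficulty is to show that no *part* of the signal is easier to find than the whole. This needs a lower bound on $\Delta$ that holds for all subsets of the signal dots at once (lemma 3).

## 3 Examples of Smoothness Operators

### 3.1 Operators of Finite Order

COROLLARY 1. For finite order $m\ge3$, put $k^*=n^{2/m}+n^2\lambda$. The motion coherence theory succeeds if $k/k^*\to\infty$, and every observer fails if $k/k^*\to0$. For $m=2$, every observer fails whenever $k=o(n)$.

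*Proof.* By lemma 1 of appendix A, $\Theta\asymp n^2\lambda/k+n^2/k^m$. ∎

Second derivatives are enough to make the smoothing well posed [2]. The corollary gives a stricter criterion for correspondence. When $\lambda=o(1/n)$, a vanishing fraction of coherent dots can be matched if and only if the order is at least three.

### 3.2 The Gaussian Operator

Take $c_l=\sigma^{2l}/(l!\,2^l)$, so that $G$ is the periodic Gaussian of range $\sigma$. We call $k^*$ a *sharp threshold* if, for each $\epsilon>0$, the motion coherence theory succeeds for $k\ge(1+\epsilon)k^*$ and every observer fails for $k\le(1-\epsilon)k^*$.

COROLLARY 2. Let $\lambda=n^{-\beta}$ with $\beta>2$ fixed. The periodic Gaussian operator has the sharp threshold

$$k^*=\frac{2\log n}{\pi\sigma^2}\quad(\beta\ge4),\qquad k^*=\frac{\beta^2}{4(\beta-2)}\,\frac{\log n}{\pi\sigma^2}\quad(2<\beta\le4) \tag{7}$$

*Proof.* Counting lattice points gives

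$$\log(1/\mu_i)=2\pi^2\sigma^2|\omega_i|^2=2\pi\sigma^2i+O(\sqrt i) \tag{8}$$

If $k\sim u\log n/(\pi\sigma^2)$, then

$$\frac{\log\Theta}{\log n}\to2-\frac1u\int_0^u\min(2s,\beta)\,ds$$

The right-hand side is strictly decreasing in $u$, and its zero gives (7). Now use theorem 1 and the monotonicity of $\Theta$. ∎

With precise positions, therefore, the requirement is $2\log n$ signal dots per area $\pi\sigma^2$.

The operator of [2] is defined on the whole plane and is not periodic. We can treat it too. In (3), and as the covariance of $v$, take $G(x)=(2\pi\sigma^2)^{-1}e^{-|x|^2/2\sigma^2}$, keeping the first frame in $Q$.

COROLLARY 3. Let $\lambda=n^{-\beta}$ with $\beta\ge3$ fixed. For every fixed $\sigma$, the nonperiodic Gaussian operator has the sharp threshold

$$k^*=\frac92\Big(\frac{\log n}{\log\log n}\Big)^2 \tag{9}$$

*Proof.* See the end of appendix C.

So the boundary conditions change the order of growth of the threshold, even though $c_0>0$.

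### 3.3 Relations with Previous Theories

Ullman's minimal mapping theory [9], applied to this display, picks the $k$ pairs of least total length. It fails whenever $k=o(n)$. To see this, divide $Q$ into $\lceil\sqrt n\rceil^2$ squares. With probability tending to one, a fixed fraction of them contain noise dots of both frames, so the least total length is at most $k\sqrt{2/n}$. Then only $o(k)$ of the chosen pairs are longer than $n^{-1/4}$. But a true pair is shorter than this with probability $O(n^{-1/2})$.

The closest mathematical work is that of Arias-Castro, Donoho, Huo and Tovey [7] and of Arias-Castro, Efros and Levi [8]. Among $N$ independent uniform points in four dimensions, the best two-dimensional graph of Hölder smoothness $\alpha$ passes through about $N^{1/(1+\alpha)}$ points, and larger planted sets can be detected by dynamic programming. Setting $N=n^2$ and $\alpha=m-1$ gives the exponent of corollary 1, so that exponent is anticipated by their work. Here, however, the $n^2$ candidate pairs are strongly dependent, the pairs themselves are recovered, and the lower bound applies to all observers. To our knowledge the general law (6) and the sharp thresholds (7) and (9) have no earlier counterpart.

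Thresholds for planted geometric matchings and broken samples are known when the joint law of a true pair is given [10–12]. Unknown maps can be estimated from unlabeled point sets when they are optimal transport maps [13, 14]. Neither line of work covers an unknown smooth field carried by a vanishing fraction of the dots.

Our proofs borrow three ideas. The lower bound in appendix C uses the planting argument for all-or-nothing transitions (see [15]). The average over orderings in lemma 3 is Shapley's [16]. The leading-coefficient bound in lemma 2 is the standard one for the Mahler measure [17].

## 4 The Cost of Computing the Correspondence

Finding $\hat M$ by exhaustive search takes $n^{O(k)}$ steps. For finite order, another observer reaches the same threshold in polynomial time. We count a real arithmetic operation, an evaluation of $G$, or a Gaussian random draw as one step.

THEOREM 2. Assume (5). Let $m\ge3$ be an integer, and let the operator have order $m$ or more. If $k/(n^{2/m}+n^2\lambda)\to\infty$, there is an observer that succeeds and, with probability tending to one, takes $n^{O(m^2)}$ steps.

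*Proof.* See appendix D. The observer draws a bank of template fields from the prior, in the manner of Shannon's random codes [18]. In each patch containing about $\log n$ signal dots, it keeps the template that pairs the most dots.

For the periodic Gaussian operator with $\lambda\le n^{-2}$, this handles $k=n^\gamma$ in time $n^{O(1/\gamma^2)}$ for each fixed $0<\gamma\le1$. That is far above the logarithmic threshold. We next show that a large class of mechanisms cannot close this gap.

### 4.1 The Comparison with Correlation Detectors

A *detector of degree $q$* is a statistic

$$F=\sum_{j\le q}\ \sum_{z_1,\dots,z_j}F_j(z_1,\dots,z_j) \tag{10}$$

The inner sum runs over distinct dots, each marked with its frame. The $F_j$ are arbitrary bounded functions of bounded support, and may depend on $n$. Correlation and motion energy models [19, 20] have degree two. Let the subscripts 1 and 0 refer to the display and to pure noise. The sensitivity of $F$ is

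$$d'=\frac{|\mathbb E_1F-\mathbb E_0F|}{\sqrt{(\mathrm{Var}_1F+\mathrm{Var}_0F)/2}}$$

THEOREM 3. Assume (5), take the periodic Gaussian operator, fix $0<\epsilon<1$, and put $k^*=2\log n/(\pi\sigma^2)$.

(i) If $k\le(1-\epsilon)k^*$, the total variation distance between the display and pure noise tends to zero.

(ii) There is a constant $c>0$ such that $d'\to0$ uniformly over nonconstant detectors of degree $2q$, provided that

$$1\le q\le\min\Big\{(1-\epsilon)k^*,\ c\Big(\frac{\log n}{\log k}\Big)^2\Big\} \tag{11}$$

*Proof.* See appendix E.

Thus every detector of bounded degree has vanishing sensitivity when $k=n^{o(1)}$. For $k=n^\gamma$ with $\gamma$ small, the degree must be at least of order $1/\gamma^2$, which is the order of the exponent in theorem 2. Part (ii) is a low-degree lower bound in the sense of [21, 22]. It is not a lower bound for all algorithms, and such bounds do not always predict running time [23].

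## 5 Discussion

For the displays studied here, smoothness solves the correspondence problem essentially whenever the problem can be solved. The form of the operator has a large effect. With precise positions, order two needs at least a fixed fraction of the dots, each higher finite order needs a power of their number, and the Gaussian needs only a power of the logarithm. The high-order coefficients may change the shape of $G$ very little, but they determine the threshold. This suggests measuring thresholds against dot density, for nonrigid motions of controlled smoothness, as a way to study the operator used by the visual system.

The analysis has limits. The observer knows the parameters, and the field comes from the matching prior. We have not decided whether order two succeeds with a fixed fraction of signal dots. Also, failure in theorem 1 refers to correspondence. Outside the range of theorem 3(i), it may be possible to detect a motion without matching its dots.

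## Appendix A

This appendix bounds the determinant $\Delta$. We write "whp" for "with probability tending to one." Constants $c,C$ may depend on the operator and on $B$.

For disjoint $S,T$, put $\Delta(T|S)=\Delta(S\cup T)/\Delta(S)$, with $\Delta(\emptyset)=1$. This is the determinant of a conditional covariance matrix, so it can only decrease when $S$ grows. Define

$$a_i=\log(\lambda+\mu_i),\qquad\Phi(j)=\sum_{i\le j}a_i,\qquad\varphi=\Phi(k)/k$$

The $a_i$ are nonincreasing, and $|a_i|\le B\log n$ for large $n$.

For infinite order, let $J$ be the least positive integer with $\sum_{i>J}\mu_i\le\lambda/n$. By (5), $J=n^{o(1)}$. Passing to subsequences, we may assume one of two cases.

- *Local case.* Either the order $m$ is finite, and we put $\kappa=\lambda+k^{1-m}$; or it is infinite with $k\ge J\log^2n$, and we put $\kappa=\lambda$.
- *Global case.* The order is infinite and $k<J\log^2n$. Then $\log k=o(\log n)$.

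LEMMA 1. The following hold for any $j\le k$ points of $Q$.

(a) If the order is at least $m$, where $2\le m<\infty$, then $\Delta\le[C(\lambda+j^{1-m})]^j$.

(b) In the local case, $\Theta\asymp n^2\kappa/k$, and $\Delta\le(C_\delta\kappa)^j$ whenever $j\ge\delta k$.

(c) In the global case, $\log\Theta=2\log n+\varphi+o(\log n)$, and $\log\Delta\le\Phi(j)+U$, where $U=k\log(2kJ)=o(k\log n)$.

*Proof.* Let $g_1\ge\dots\ge g_j$ be the eigenvalues of the matrix $G(x_a-x_b)$. The first $r$ terms of (2) give a matrix of rank at most $r$. The remaining terms give a positive semidefinite matrix of trace $j\sum_{i>r}\mu_i$. Hence

$$\sum_{i>r}g_i\le j\sum_{i>r}\mu_i \tag{A1}$$

Taking $r=\lfloor i/2\rfloor$ gives $g_i\le Cj\,i^{-m}$. So $\lambda+g_i\le C(\lambda+j^{1-m})(j/i)^m$, and (a) follows from $j^j/j!\le e^j$. The same calculation with $k\mu_i$ in place of $g_i$ bounds $\Theta$ above, and $\mu_i\ge\mu_k$ bounds it below. This proves (b) for finite order.

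For infinite order, (A1) gives $g_i\le\lambda+kJ\mu_i$ for $i\le J$, and $g_i\le\lambda$ for $i>J$. The numbers $k\mu_i$ obey the same bounds. Therefore $\Delta\le(2\lambda)^jn^{CJ}$, and likewise for the product in (6). In the local case $n^{CJ}=e^{o(k)}$, which proves (b). Finally, (c) follows from $\lambda+g_i\le2kJ(\lambda+\mu_i)$ and $\lambda+\mu_i\le\lambda+k\mu_i\le k(\lambda+\mu_i)$. ∎

LEMMA 2. For $j$ independent uniform points,

$$\mathbb E\log\Delta\ge\Phi(j)-j \tag{A2}$$

Moreover, whp every set $S$ of true pairs satisfies

$$\log\Delta(S)\ge\Phi(|S|)-C|S|^{3/2}\log k \tag{A3}$$

*Proof.* Let $r$ be the number of $i\le j$ with $\mu_i\ge\lambda$. Each of the last $j-r$ points contributes to $\Delta$ a conditional variance of at least $\lambda$. For the first $r$ points, keep only the first $r$ terms of (2). This gives

$$\Delta\ge\lambda^{j-r}\mu_1\cdots\mu_r|V|^2\ge2^{-j}e^{\Phi(j)}|V|^2,\qquad V=\det\big(e^{2\pi\mathrm i\,\omega_a\cdot x_b}\big)_{a,b\le r} \tag{A4}$$

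Reorder these $r$ frequencies lexicographically, and let $V_b$ be the leading $b\times b$ minor. If $V_{b-1}\neq0$, then $V_b/V_{b-1}$ is a trigonometric polynomial in $x_b$ whose lexicographically largest frequency has coefficient one.

Write it in the two variables $z,w$ on the unit circle that correspond to the coordinates of $x_b$. After multiplication by a monomial it has degree at most $t$ in each, where $1\le t\le C\sqrt j$. Its leading coefficient in $z$ is a monic polynomial in $w$. Thus, almost surely,

$$|V_b/V_{b-1}|=\prod_l|w-\zeta_l|\ \prod_l|z-\zeta'_l(w)|\neq0 \tag{A5}$$

with at most $t$ factors in each product.

For $z$ uniform on the circle and any complex $\zeta$, we have $\mathbb E\log|z-\zeta|\ge0$ and $\mathbb E|z-\zeta|^{-1/2}\le C$. Integrate over $z$ and then $w$, for $b=r,r-1,\dots,1$ in turn. The first inequality gives $\mathbb E\log|V|\ge0$, which proves (A2). The second, with Hölder's inequality, gives $\mathbb E|V|^{-1/(2t)}\le C^j$. So $|V|<k^{-4tj}$ has probability at most $(C/k^2)^j$. There are at most $k^j$ sets of size $j$, and $\sum_{j\ge1}(C/k)^j\to0$. This proves (A3). ∎

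The error in (A3) is too large for general operators. The next lemma replaces it.

LEMMA 3. In the global case there is a deterministic $R=o(k\log n)$ such that whp every set $S$ of true pairs satisfies

$$\log\Delta(S)\ge|S|\varphi-R \tag{A6}$$

*Proof.* Define the deficit $\partial(T)=\Phi(|T|)+U-\log\Delta(T)$. It is nonnegative by lemma 1(c). For each fixed set of indices $T$, (A2) gives $\mathbb E\,\partial(T)\le U+k$.

Choose integers $L\to\infty$ so slowly that $L\le k$ and $L(U+k)=o(k\log n)$. Given an ordering of the true pairs, let $T_l$ consist of the first $k_l=\lceil lk/L\rceil$ of them, for $0\le l\le L$. Put $S_l=S\cap(T_l\setminus T_{l-1})$. Since $S_1\cup\dots\cup S_{l-1}\subset T_l\setminus S_l$,

$$\log\Delta(S)\ge\sum_{l=1}^L\log\Delta(S_l\,|\,T_l\setminus S_l)=\sum_{l=1}^L\big[\log\Delta(T_l)-\log\Delta(T_l\setminus S_l)\big]$$

Apply lemma 1(c) to $T_l\setminus S_l$, and use $\Phi(k_l)-\Phi(k_l-|S_l|)\ge|S_l|\,a_{k_l}$. We obtain

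$$\log\Delta(S)\ge\sum_l|S_l|\,a_{k_l}-\sum_l\partial(T_l) \tag{A7}$$

Now average (A7) over all orderings. The average of $|S_l|$ is $|S|(k_l-k_{l-1})/k$. Because the $a_i$ are monotone,

$$\sum_l(k_l-k_{l-1})\,a_{k_l}\ge\Phi(k)-\lceil k/L\rceil(a_1-a_k)=k\varphi-o(k\log n)$$

The average of $\sum_l\partial(T_l)$ does not depend on $S$. It is nonnegative, with expectation at most $L(U+k)$. Markov's inequality completes the proof. ∎

## Appendix B

This appendix counts the matchings that arise by chance, and proves theorem 1 in the local case. We use three standard facts.

First, regard the noise dots as one Poisson process $\eta$ on the disjoint union of the two frames. For $F\ge0$, the Mecke formula [24] states that

$$\mathbb E\sum_{z_1,\dots,z_j\in\eta\ \text{distinct}}F(z,\eta)=n^j\int\mathbb E\,F(z,\eta\cup z)\,dz \tag{A8}$$

Second, split a matching into parts $S$ and $T$, and fix everything except the second dots of $T$. By the Schur complement formula, $E(S\cup T)-E(S)$ is a translated positive quadratic form in those dots. Hence deleting pairs never raises the energy, and

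$$\mathrm{vol}\{E(S\cup T)\le3k\}\le\frac{(3\pi k)^{|T|}}{|T|!}\,\Delta(T|S)\le e^{3\pi k}\Delta(T|S) \tag{A9}$$

Third, the energy of the true matching is chi-square with $2k$ degrees of freedom. So whp $E(\hat M)\le3k$.

False pairs may reuse signal dots, and these accumulate near the folds of the motion. Given $v$, the true pairs are independent and each $y_i$ has a density $p_v$. For a level $H\ge1$, call $y_i$ *crowded* if $p_v(y_i)>H$.

LEMMA 4. For order at least three, the probability that $y_i$ is crowded tends to zero whenever $H\to\infty$. It is also at most $C\log n/H$.

*Proof.* Since $\sum_i|\omega_i|^3\mu_i<\infty$, the field $v$ is almost surely $C^1$. Its derivative at each point is a nondegenerate Gaussian matrix. By Fubini's theorem, almost surely the Jacobian of $x+v(x)$ is nonzero almost everywhere. So, given $v$, the point $x_i+v(x_i)$ has a density $p_v^0$, which does not depend on $n$. The density $p_v$ is its convolution with a Gaussian. By Jensen's inequality,

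$$\int_{p_v>H}p_v\le2\int(p_v-H/2)_+\le2\int(p^0_v-H/2)_+$$

The expectation of the right-hand side tends to zero by dominated convergence.

For the second claim, the probability is at most $H^{-1}\mathbb E\int p_v^2$. This expectation is the density of $y_1-y_2$ at zero. If $x_1,x_2$ are at periodic distance $s$, each component of $y_1-y_2$ is Gaussian with variance at least $2\lambda+cs^2$. The expectation is therefore at most $C\int_0^1s\,ds/(\lambda+s^2)\le C\log n$. ∎

Call a matching *detached* if it uses no crowded dot and, for each $i$, uses at most one of $x_i$ and $y_i$. Any matching of false pairs without crowded dots contains a detached matching of at least one third its size. Indeed, each pair conflicts with at most two others.

LEMMA 5. Consider a symmetric condition on $j$ pairs that confines their first dots to a region of area $A$ and, given these, confines their second dots to a set of volume at most $W$ in $\mathbb R^{2j}$. The expected number of detached matchings that meet the condition is at most

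$$(4n^2HA)^j\,W/j! \tag{A10}$$

If only signal dots are used, $4n^2$ may be replaced by $k^2$.

*Proof.* Condition on $v$ and count ordered matchings. Specify which places are filled by which signal dots, and apply (A8) to the remaining places. The signal dots used have distinct indices, so they are independent. Those in the first frame have density one, and the uncrowded ones in the second have density at most $H$. Summing over specifications gives $[(n+k)A(n+kH)]^jW$. For signal dots alone, omit the terms $n$. ∎

*Success in the local case.* Suppose $\Theta\to0$. Take $H=\Theta^{-1/2}$ and fix $\delta>0$. By lemma 4, whp only $o(k)$ dots are crowded. If $\hat M$ then has at least $\delta k$ false pairs, it contains a detached matching of size $j=\lceil\delta k/4\rceil$, whp of energy at most $3k$. By (A9), (A10) and lemma 1(b), the expected number of such matchings is at most

$$(4n^2H)^je^{3\pi k}(C_\delta\kappa)^j/j!\le(C'_\delta H\Theta)^j\to0$$

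*Failure in the local case.* By symmetry, the expected score is the probability that $(x_1,y_1)$ is returned. Condition on the other true pairs. Then $x_1$ is uniform and, given $x_1=x$, the dot $y_1$ is Gaussian with some variance $s(x)\ge\lambda$ in each component. The density of the pair is thus at most $1/(2\pi t)$ wherever $s(x)\ge t$.

By (A8), the probability that the pair is returned and $s(x_1)\ge t$ is $n^{-2}$ times the expectation of a sum of such densities, over at most $k$ returned pairs. Hence

$$\mathbb E(\text{score})\le\mathbb P\big(s(x_1)<t\big)+\frac{k}{2\pi tn^2} \tag{A11}$$

Taking $t=\lambda$ shows, for every operator, that all observers fail if $n^2\lambda/k\to\infty$. This settles the local case of infinite order.

For finite order $m\ge2$, let $\rho$ be the periodic distance from $x$ to the nearest of $x_2,\dots,x_k$. A smooth bump $b$ of radius $\rho/2$ with $b(x)=1$ has $\|b\|^2\le C\rho^{2-2m}$. For any coefficients $\alpha_i$, and either component of $v$, the Cauchy–Schwarz inequality in the Fourier series gives

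$$1=\Big(b(x)-\sum_{i\ge2}\alpha_ib(x_i)\Big)^2\le\|b\|^2\,\mathrm{Var}\Big(v(x)-\sum_{i\ge2}\alpha_iv(x_i)\Big)$$

So $s(x)\ge\lambda+c\rho^{2m-2}$. Also $\mathbb P(\rho^2<\delta/k)\le\pi\delta$. With $t=\lambda+c(\delta/k)^{m-1}$, the bound (A11) is at most $\pi\delta+C_\delta/\Theta$. Since $\delta$ is arbitrary, all observers fail when $\Theta\to\infty$.

*The test.* In pure noise, the expected number of matchings of $k$ pairs with energy at most $3k$ is at most $n^{2k}e^{3\pi k}\max\Delta/k!$. By lemma 1 this is at most $(C\Theta)^k$ in the local case, and $\Theta^ke^{o(k\log n)}$ in the global case. It tends to zero under the conditions for success.

## Appendix C

We now prove theorem 1 in the global case, and then corollary 3. We may assume $\lambda\le1/n$. Otherwise $\Theta\ge n^2\lambda/k\to\infty$, and failure follows from (A11). Both halves of the theorem come from one estimate.

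LEMMA 6. Let $N_j$ be the number of matchings of $k$ pairs that have energy at most $3k$ and exactly $j$ false pairs. Whp, uniformly in $0\le j\le k$,

$$N_j\le\Theta^j\,e^{o(k\log n)} \tag{A12}$$

*Proof.* Take $H=\sqrt k$. Call a false pair *exceptional* if it joins two signal dots or uses a crowded dot.

Fix $\delta>0$ and put $r=\lceil\delta k\rceil$. Apply lemma 5, with (A9) and lemma 1(a) for $m=3$. The expected number of detached matchings of $r$ pairs that use only signal dots and have energy at most $3k$ is at most $[C_\delta H(k\lambda+1/k)]^r$, which tends to zero. Together with lemma 4, this gives a sequence $\delta_n\to0$ such that whp every matching counted by $N_j$ has at most $\delta_nk$ exceptional pairs.

Whp the first frame has at most $3n$ dots. Once the other pairs are chosen, the exceptional ones can then be chosen in at most $(3nk)^{\delta_nk}=e^{o(k\log n)}$ ways.

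The other pairs fall into three sets:

- the set $S$ of $k-j$ true pairs;
- a set $M_1$ of pairs that join a noise dot to an uncrowded second-frame signal dot;
- a set $M_2$ of pairs whose second dot is a noise dot.

By lemma 3 we need only count triples $(S,M_1,M_2)$ for which (A6) holds. Their total size lies between $k-\delta_nk$ and $k$. So lemma 1(c) gives $\Delta(S\cup M_1\cup M_2)\le\Delta^*$, where $\Delta^*=e^{k\varphi+o(k\log n)}$.

Specify the sizes of the sets and the places occupied by the signal dots. There are $e^{O(k\log k)}=e^{o(k\log n)}$ specifications. For each, apply (A8) to the noise dots, of which there are at most $2j$.

First integrate over the second dots of $M_2$, holding everything else fixed. The integral vanishes unless $E(S\cup M_1)\le3k$. By (A9) it is at most $e^{3\pi k}\Delta^*/\Delta(S\cup M_1)$. This bound no longer involves any dot of $M_2$.

Next condition on $v$, on the pairs of $S$, and on the first dots of $M_1$. This fixes $\Delta(S\cup M_1)$. The second dots of $M_1$ remain independent, with density at most $H$ where uncrowded. By (A9), the probability that they are uncrowded and that $E(S\cup M_1)\le3k$ is at most $H^ke^{3\pi k}\Delta(S\cup M_1)/\Delta(S)$.

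The factor $\Delta(S\cup M_1)$ cancels. Using (A6) and lemma 1(c), the expected number of triples is at most

$$n^{2j}\,e^{k\varphi-(k-j)\varphi}\,e^{o(k\log n)}=\Theta^je^{o(k\log n)}$$

The number of triples exceeds $n$ times this bound with probability at most $1/n$. Since $n=e^{o(k\log n)}$ and $k=o(n)$, a union bound over $j$ proves (A12). ∎

*Success.* If $\Theta\le n^{-\epsilon}$, then for each fixed $\delta>0$, (A12) gives $N_j=0$ for all $j\ge\delta k$. So whp $\hat M$ has fewer than $\delta k$ false pairs.

*Failure.* Suppose $\Theta\ge n^\epsilon$. The ordered true pairs have joint density

$$w(M)=(2\pi)^{-k}\Delta(M)^{-1}e^{-E(M)/2}$$

Let $Z=\sum_Mw(M)$, summed over all matchings of $k$ pairs. By (A8), the likelihood ratio of the display against pure noise is $k!\,Z/n^{2k}$, and the posterior probability of $M$ is $w(M)/Z$. Under the display, the likelihood ratio is below $1/n$ with probability at most $1/n$. So whp $Z\ge n^{2k-1}/k!$.

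Draw $M'$ from the posterior. It has the same joint law with the display as the true matching $M^*$. Hence whp $E(M')\le3k$ and, by lemma 3, $w(M')\le e^{-k\varphi+R}$. By (A12), whp the total posterior mass of the matchings that have these two properties and at least $\delta k$ true pairs is at most

$$\frac{k!\,e^{-k\varphi+R}}{n^{2k-1}}\sum_{j\le(1-\delta)k}N_j\le\Theta^{-\delta k}e^{o(k\log n)}\to0$$

Therefore $\mathbb E|M'\cap M^*|=o(k)$. If $\pi_e$ is the posterior probability that the pair $e$ is true, this says that $\mathbb E\sum_e\pi_e^2=o(k)$. For the output $M$ of any observer,

$$\mathbb E|M\cap M^*|=\mathbb E\sum_{e\in M}\pi_e\le\Big(k\,\mathbb E\sum_e\pi_e^2\Big)^{1/2}=o(k)$$

This completes the proof of theorem 1. ∎

*Proof of corollary 3.* For the nonperiodic Gaussian, replace (2) by

$$G(x-x')=\sum_{\alpha\in\mathbb N^2}\mu_\alpha e_\alpha(x)e_\alpha(x'),\qquad e_\alpha(x)=x^\alpha e^{-|x|^2/2\sigma^2},\qquad\mu_\alpha=\frac1{2\pi\sigma^{2+2|\alpha|}\,\alpha!}$$

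and list the $\mu_\alpha$ in decreasing order as $\mu_i$. We have $\log(1/\mu_\alpha)=|\alpha|\log|\alpha|+O(1+|\alpha|)$. Hence $\log(1/\mu_i)\sim\sqrt{2i}\,\log\sqrt{2i}$.

The proof of theorem 1(ii) used periodicity only through (A1), (A2) and the first claim of lemma 4. Inequality (A1) holds because $|e_\alpha|\le1$ on $Q$. The first claim of lemma 4 holds because $v$ is smooth and has a nondegenerate derivative.

For (A2), repeat (A4) and (A5) with the functions $e_\alpha$, where $z,w$ are now the real coordinates. The step that adds $e_\alpha$ has $|\alpha|$ linear factors and a Gaussian factor bounded below. Since $\int_0^1\log|z-\zeta|\,dz\ge-C$, this step loses at most $C(1+|\alpha|)$. The condition $\mu_\alpha\ge\lambda$ forces $|\alpha|=o(\log n)$. So (A2) holds with an error $o(k\log n)$, which is all that lemma 3 needs.

Theorem 1(ii) therefore applies with these $\mu_i$. If $k\sim\frac12(u\log n/\log\log n)^2$, then

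$$\frac{\log\Theta}{\log n}\to2-\int_0^1\min(u\sqrt s,\beta)\,ds$$

This is strictly decreasing in $u$, and for $\beta\ge3$ it vanishes at $u=3$. ∎

## Appendix D

Here we prove theorem 2. Put

$$\theta=\max\Big\{\Big(\frac{n^2(\lambda+k^{1-m})}{k}\Big)^{1/2},\frac1{\log n}\Big\},\qquad\tau^2=\frac{\theta k}{n^2}$$

Then $\theta\to0$, $\lambda+k^{1-m}\le\theta\tau^2$, and $\tau^2\ge n^{-2}$ for large $n$. Divide $Q$ into square cells of side $h=1/\lfloor\sqrt{k/\log n}\rfloor$. The mean number of signal dots in a cell is $\ell=kh^2\sim\log n$.

*The observer.* Discard the second-frame dots with $|y|>\log n$. Whp this loses no signal dot and leaves $O(n\log^2n)$ dots. Put $a=6m^2$, and draw $\lceil n^{a+1}\rceil$ independent templates $u$ from the law of $v$. Only their values at the first-frame dots are needed. A pair *fits* $u$ if

$$|y-x-u(x)|\le\theta^{-1/4}\tau$$

Visit the cells in turn. For each template, compute a largest matching of unused dots whose pairs start in the cell and fit the template. Keep the largest of these matchings, and mark its dots as used. Finally trim or pad the union to $k$ pairs. This takes $n^{O(m^2)}$ steps.

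*A determinant bound.* Take $s\le2\ell$ points in one cell. Let $\Gamma$ be their matrix $G(x_a-x_b)$, with eigenvalues $g_i$. We claim that, for large $n$,

$$e^{3s/2}\det(I+\Gamma/\tau^2)\le n^a \tag{A13}$$

On a square of side $b$, replace each Fourier mode of $v$ with $|\omega|\le1/b$ by its Taylor polynomial of degree $m-1$, and drop the other modes. The mean square error at any point is at most

$$C\sum_{|\omega_i|\le1/b}\mu_i(|\omega_i|b)^{2m}+\sum_{|\omega_i|>1/b}\mu_i\le Cb^{2m-2}$$

The polynomials form a space of dimension $p=m(m+1)/2$. Cut the cell into $r^2$ squares. A vector with covariance $\Gamma$ is then within mean square distance $Cs(h/r)^{2m-2}$ of a fixed subspace of dimension at most $pr^2$. Therefore $\sum_{i>pr^2}g_i\le Cs(h/r)^{2m-2}$.

For $i\ge2p$, take $r=\lfloor\sqrt{i/2p}\rfloor$. This gives $g_i\le Csh^{2m-2}i^{-m}$, so that $g_i/\tau^2\le C\theta(\ell/i)^m$. These eigenvalues contribute at most

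$$\prod_{i\le s}2(2\ell/i)^m\le2^se^{2m\ell}\le n^{3m+2}$$

to the determinant. Each of the first $2p$ contributes at most $n^3$. Since $e^{3s/2}\le n^4$ and $3m^2+6m+6\le a$, (A13) follows.

*Some template fits the signal.* With probability $1-o(1)$, a given cell contains $s$ signal dots with $\ell/2\le s\le2\ell$. Let $d\in\mathbb R^{2s}$ be their displacements. As $\lambda\le\tau^2$, with probability $1-o(1)$ we also have $d^{\mathsf T}(\Gamma+\tau^2I)^{-1}d\le3s$, where the form is summed over both components. Write $u$ also for the values of a template at these dots. A Gaussian integral and (A13) give

$$\mathbb E_u\,e^{-|d-u|^2/2\tau^2}=\frac{\exp\big(-\frac12d^{\mathsf T}(\Gamma+\tau^2I)^{-1}d\big)}{\det(I+\Gamma/\tau^2)}\ge n^{-a}$$

So $|d-u|^2\le2(a+1)\tau^2\log n$ with probability at least $n^{-a}-n^{-a-1}$, and whp some template meets this bound. That template fits all but $2(a+1)\sqrt\theta\log n=o(\ell)$ of the true pairs in the cell.

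Since $\mathbb Es^2=O(\ell^2)$, the cells where any of these events fails contain $o(k)$ signal dots in expectation. Thus whp one can choose a template for each cell so that $k-o(k)$ true pairs fit.

*No template fits many false pairs.* Fix $\delta>0$. Take $H=\theta^{-1/4}$ and $j=\lceil\delta\ell\rceil$, and condition on the templates. By lemma 5, the probability that a detached matching of size $j$ fits a given template in a given cell is at most

$$\frac{(4\pi n^2Hh^2\theta^{-1/2}\tau^2)^j}{j!}=\frac{(4\pi\theta^{1/4}\ell)^j}{j!}\le\Big(\frac{4\pi e\,\theta^{1/4}}{\delta}\Big)^{\delta\ell}$$

This is smaller than every negative power of $n$. So whp it happens for no cell and no template. Each cell then contributes fewer than $3\delta\ell$ false pairs without crowded dots. Each crowded dot is used at most once in all. The total number $f$ of false pairs is therefore at most $3\delta k+o(k)$.

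A true pair is unavailable when its cell is visited only if an earlier false pair took its second dot. So the union has at least $k-o(k)-f$ pairs, of which at least $k-o(k)-2f$ are true. It also has at most $k+f$ pairs, so trimming removes at most $f$. Since $\delta$ is arbitrary, the observer succeeds. ∎

## Appendix E

Finally we prove theorem 3. Let $q$ satisfy (11). By (8) and (A3), whp every set $S$ of at most $q$ true pairs has

$$\log\Delta(S)\ge-|S|\big(\pi\sigma^2q+C\sqrt q\log k\big)\ge-(2-\epsilon)|S|\log n \tag{A14}$$

provided that $c$ is small. Decreasing $c$, we also have $k\le n^{\epsilon/8}$. Let $\mathcal G$ be the event that (A14) holds for all such $S$ and that no dot is crowded at level $H=\sqrt n$. This event is independent of the noise dots, and $\mathbb P(\mathcal G)\to1$ by lemma 4.

Fix any $j\le2q$ of the $2k$ signal dots. They consist of a set $S$ of complete true pairs, some first-frame dots without their partners, and $b$ second-frame dots without their partners. Given $v$, the dots without partners are independent of each other and of $S$. Where uncrowded, they contribute at most $H^b$ to the joint density. Averaging over $v$ then leaves the Gaussian density of $S$, which is at most $1/\Delta(S)$. So the joint density $p$ of the $j$ dots, conditional on $\mathcal G$, satisfies

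$$\|p\|_2^2\le\|p\|_\infty\le2H^bn^{(2-\epsilon)|S|}\le2n^{(1-\epsilon/2)j} \tag{A15}$$

Let $F$ be a detector or a bounded statistic, and define

$$T_j(z_1,\dots,z_j)=\sum_{I\subset\{1,\dots,j\}}(-1)^{j-|I|}\,\mathbb E\,F\big(\eta\cup\{z_i:i\in I\}\big)$$

The Fock space identity for square-integrable functions of a Poisson process [24] states that

$$\mathrm{Var}_0F=\sum_{j\ge1}\frac{n^j}{j!}\,\|T_j\|_2^2 \tag{A16}$$

By Möbius inversion, the mean of $F$ given the signal dots is the sum of $T_{|Y|}(Y)$ over all subsets $Y$ of those dots. The empty set contributes $\mathbb E_0F$.

Only subsets of size at most $2q$ contribute in either part of the theorem. In (ii), $T_j=0$ for $j>2q$ because $F$ has degree $2q$. In (i) we take $q=k$, which satisfies (11), and there are only $2q$ signal dots. By (A15), (A16) and the Cauchy–Schwarz inequality,

$$\big|\mathbb E_1(F|\mathcal G)-\mathbb E_0F\big|^2\le\mathrm{Var}_0F\,\sum_{j\ge1}\frac{j!}{n^j}\binom{2k}{j}^2\,2n^{(1-\epsilon/2)j}\le2\big(e^{4k^2n^{-\epsilon/2}}-1\big)\mathrm{Var}_0F$$

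The factor multiplying $\mathrm{Var}_0F$ tends to zero. In addition,

$$\big|\mathbb E_1F-\mathbb E_1(F|\mathcal G)\big|^2\le\mathrm{Var}_1F\ \frac{1-\mathbb P(\mathcal G)}{\mathbb P(\mathcal G)}$$

These two bounds give $d'\to0$ uniformly, which proves (ii). Taking $F$ to be the indicator of an arbitrary event proves (i). ∎
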